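\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\rcal}{\rho_{\mathrm{cal}}}
\newcommand{\rtemp}{\rho_{\mathrm{temp}}}

\title{On the Optimal Ordering of Probability Vectors\\ for Performance Estimation at an Unknown Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average thresholded confidence (ATC) estimates the error of a classifier on unlabeled data by ranking its probability vectors with a score function. \citet{maaz2023} proved that six common score functions are interchangeable for two classes. For $k\ge3$ classes they recommended the $L^\infty$ norm on experimental grounds. We determine how far their theorem can be extended. The \emph{price} of a score function is the largest factor by which its worst-case error, over a divergence ball of shifts, can exceed that of another score function. We give an exact formula for the price. For calibrated classifiers, the prices of the six score functions range from $1$ to $\sqrt k+O(1)$. For classifiers that are calibrated only at some unknown temperature, all six have price at least $k-1$. In that setting we prove that every score function has price at least $2-2/k$, and we construct one that attains this bound for every $k$. It is the temperature at which the largest probability equals $k/(2k-2)$.
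\end{abstract}

\section{Introduction}

A deployed classifier usually meets data that differ from its validation set and that nobody has labeled. Its owner would still like to know how often it is wrong. This is the problem of unsupervised performance estimation.

A standard solution is the average thresholded confidence (ATC) method of \citet{garg2022}. A score function turns each output vector into a number. A threshold is placed so that the share of source points below it equals the source error, and the share of target points below it is reported as the target error.

The method leaves the score function to the user. \citet{maaz2023} observed that only the induced ordering of the simplex matters. They studied the $L^\infty$ norm, the $L^2$ norm, negative entropy, and the $L^1$, $L^2$ and Jensen--Shannon distances to the uniform vector, which we call the \emph{six standard scores}. They proved that all six induce one ordering when there are two classes, and noted that this fails with three. In their multi-class experiments the differences were small, and they recommended the $L^\infty$ norm.

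With two classes, then, a single ordering serves every calibrated classifier. It continues to do so if the logits are multiplied by an unknown positive constant. In this paper we ask how close a single ordering can come to this with $k$ classes, and we find the exact answer.

\subsection{Related Literature}

\citet{garg2022} showed that target accuracy cannot be identified without assumptions on the shift, and analyzed ATC in a toy model. \citet{kivimaki2025} proved that the simpler average confidence estimator is unbiased and consistent when the classifier is calibrated on the target. Neither work bounds the loss from choosing one score over another.

Score functions are also studied in selective classification. There it is classical that the best ranking is by the true probability of being correct \citep{chow1970,franc2023}. For a calibrated classifier this is the $L^\infty$ norm. The range of the entropy at a given $L^\infty$ norm is also classical \citep{feder1994}.

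Neural networks are often miscalibrated in a way that is largely corrected by dividing the logits by a constant, the temperature \citep{guo2017}. Changing the temperature can reorder the outputs and affect selective classification \citep{galil2023,cattelan2024}. \citet{rabanser2025} isolate the ranking error as one term in a decomposition of the selective classification gap. The work closest to ours in motivation is that of \citet{liang2024}. They show that the $L^\infty$, $L^2$ and entropy orderings depend on the scale of the logits, and they propose margins, such as the gap between the two largest logits, as a scale-free alternative. We know of no earlier sharp multiplicative comparison of these scores, nor of a lower bound that holds for all scores.

\textbf{Our Contribution.}
We give a formula for the price of any score function (Theorem~\ref{formula}), which is a quantitative form of the Ordering Lemma of \citet{maaz2023}. We evaluate it for the six standard scores and for the logit margin. Our main result (Theorem~\ref{main}) is that the least possible price at an unknown temperature is exactly $2-2/k$, and that an explicit new score $s^\star$ attains it. Lastly, we show that $s^\star$ keeps a price bounded independently of $k$ under small departures from the temperature model, while the $L^\infty$ norm with a maximum-likelihood temperature does not. Table~\ref{summary} collects the prices.

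\begin{table}[ht]
\centering
\caption{Prices for $k\ge3$ classes. Asymptotics are as $k\to\infty$.}
\label{summary}
\small
\begin{tabular}{lcc}
\toprule
Score & Calibrated & Unknown temperature\\
\midrule
$L^\infty$ norm & $1$ & in $[k-1,k]$\\
$L^2$ norm, $L^2$ distance & $1+1/\sqrt3-o(1)$ & in $[k-1,k]$\\
Negative entropy & $(1+o(1))\log k/\log\log k$ & in $[k-1,k]$\\
$L^1$, Jensen--Shannon distances & $\sqrt k+O(1)$ & in $[k-1,k]$\\
Logit margin & $\sqrt{k-1}$ & $\sqrt{k-1}$\\
\midrule
$s^\star$ & at most $2-2/k$ & $2-2/k$ (optimal)\\
\bottomrule
\end{tabular}
\end{table}

\section{Theory}

\subsection{Background}

Let $\Delta^{k-1}$ be the probability simplex. Write $u_j$ for the vector that is uniform on the first $j$ classes, and $u=u_k$. A \emph{score} is any measurable function from $\Delta^{k-1}$ to $[-\infty,\infty]$. Logarithms are natural, and we work with distributions rather than finite samples.

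A data point has an output $V\in\Delta^{k-1}$, and the prediction is a largest coordinate of $V$. Let $W$ be the event that the prediction is wrong. So that the ATC threshold equation always has a solution, each point also carries a real tie-breaker $U$, whose law has no atoms. A \emph{source} is a joint law $P$ of $(V,U,\I_W)$ such that
\[
P(W^c\mid V,U)=c(V)
\]
for a measurable $c:\Delta^{k-1}\to[0,1]$, its \emph{correctness function}.

Put $\Gamma=P(W)$. Order the points lexicographically by $(s(V),U)$, and let $A_s$ be the lowest portion of $P$-probability $\Gamma$. On a target $Q\ll P$, ATC estimates the error $Q(W)$ by $Q(A_s)$. If $s(V)$ has no atoms, then $U$ plays no role and $A_s=\{s(V)<t\}$ as usual.

Some limit on the shift is needed. We use the divergence balls of robust optimization \citep{bental2013}. Let $\varphi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $\varphi(1)=0$, and let $r\ge0$. Define
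\[
\Err(s)=\sup\bigl\{|Q(A_s)-Q(W)|:\ Q\ll P,\ \E_P\,\varphi(dQ/dP)\le r\bigr\}.
\]
This covers Kullback--Leibler, $\chi^2$ and total variation balls. It also covers the \emph{band} $|dQ/dP-1|\le\delta$, where $0<\delta\le1$. Both inputs and labels may shift, and no calibration is assumed on the target.

\begin{definition}[Price]
The \emph{price} $\rho(s,c)$ is the least $C\ge1$ such that $\Err(s)\le C\Err(s')$ for every score $s'$, every source with correctness function $c$, and every ball $(\varphi,r)$. It is $\infty$ if there is no such $C$.
\end{definition}

\emph{Tempering} $p$ at temperature $T\in(0,\infty)$ replaces it by the probability vector proportional to $(p_i^{1/T})_i$. With $p_{(1)}\ge p_{(2)}\ge\cdots$ the sorted coordinates, the largest tempered probability is
\[
c_T(p)=\frac1{1+o_T(p)},\qquad o_T(p)=\sum_{i=2}^k\Bigl(\frac{p_{(i)}}{p_{(1)}}\Bigr)^{1/T}.
\]
A source is \emph{calibrated at temperature $T$} if $c=c_T$. This holds, for example, when the label given $(V,U)$ is drawn from the tempered vector. It is \emph{calibrated} if $c=c_1=\|\cdot\|_\infty$. We study
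\[
\rcal(s)=\rho(s,c_1),\qquad \rtemp(s)=\sup_{T>0}\rho(s,c_T).
\]

\subsection{Orderings}

We first reduce the worst case over a ball to a single number. Since $P(A_s)=P(W)$, the sets $A_s\setminus W$ and $W\setminus A_s$ have the same probability
\begin{equation}\label{L}
L_s=\E[c(V);A_s]=\E[1-c(V);A_s^c].
\end{equation}

\begin{lemma}\label{ball}
If $L_s\le CL_{s'}$ with $1\le C<\infty$, then $\Err(s)\le C\Err(s')$ for every ball. For the band, $\Err(s)=2\delta L_s$.
\end{lemma}

\begin{proof}
Let $R=\I_{A_s}-\I_W$, $L=L_s$ and $w=dQ/dP$. Then $R$ takes the values $1,-1,0$ with probabilities $L,L,1-2L$, and $Q(A_s)-Q(W)=\E[wR]$. Replacing $w$ by $\E[w\mid R]$ preserves $\E[wR]$ and, by Jensen's inequality, stays in the ball.

Call a nonnegative triple $(w_+,w_-,w_0)$ feasible for $L$ if, under the weights $(L,L,1-2L)$, its mean is $1$ and the mean of its $\varphi$-values is at most $r$. Feasibility is symmetric in $w_+$ and $w_-$. Hence $\Err(s)=\Phi(L)$, where $\Phi(L)$ is the supremum of $L(w_+-w_-)$ over feasible triples. For the band this is $2\delta L$.

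Let $0<L<L'\le1/2$. Given a triple feasible for $L$, replace $w_\pm$ by $(Lw_\pm+(L'-L)w_0)/L'$. By convexity the result is feasible for $L'$, and its objective is unchanged. So $\Phi$ is nondecreasing. Given a triple feasible for $L'$, keep $w_\pm$ and replace $w_0$ by
\[
\frac{(L'-L)(w_++w_-)+(1-2L')w_0}{1-2L}.
\]
The result is feasible for $L$, so $\Phi(L)/L$ is nonincreasing. These two facts and $\Phi(0)=0$ give the claim.
\end{proof}

Suppose a score ranks a point of correctness $x$ no higher than a point of correctness $y$. We define the cost of doing so as
\[
\Lambda(x,y)=\min\Bigl\{\frac xy,\ \frac{1-y}{1-x}\Bigr\}\quad\text{if }x>y,
\qquad \Lambda(x,y)=1\quad\text{if }x\le y,
\]
where division by zero gives $\infty$. This is nondecreasing in $x$ and nonincreasing in $y$. The price turns out to be the cost of the worst pair.

\begin{theorem}[Price formula]\label{formula}
For every score $s$ and correctness function $c$,
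\[
\rho(s,c)=\sup\bigl\{\Lambda(c(p),c(q)):\ s(p)\le s(q)\bigr\}.
\]
The price is the same if only the band is allowed, for any one value of $\delta$.
\end{theorem}

\begin{proof}
Let $C$ be the supremum. For the upper bound, assume $C<\infty$ and fix a source and a score $s'$. The sets $D=A_s\setminus A_{s'}$ and $D'=A_{s'}\setminus A_s$ have the same probability $m$. If $m=0$ then $L_s=L_{s'}$. Otherwise put $x=\sup_Dc(V)$ and $y=\inf_{D'}c(V)$. If $x\le y$, then $L_s\le L_{s'}$ by \eqref{L}.

Let $x>y$. The $s$-score of any point of $D$ is at most that of any point of $D'$. As $\Lambda$ is continuous on $\{x>y\}$, it follows that $\Lambda(x,y)\le C$. Put $a=\E[c(V);A_s\cap A_{s'}]$ and $b=\E[1-c(V);A_s^c\cap A_{s'}^c]$. The two expressions in \eqref{L} give
\begin{align*}
L_s&\le a+mx, & L_{s'}&\ge a+my,\\
L_s&\le b+m(1-y), & L_{s'}&\ge b+m(1-x).
\end{align*}
Either $x\le Cy$ or $1-y\le C(1-x)$. In both cases $L_s\le CL_{s'}$, and Lemma~\ref{ball} applies.

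For the lower bound, let $s(p)\le s(q)$ and $x=c(p)>y=c(q)$. Take $U$ uniform on $(0,1)$, with $V=p$ if $U<1/2$ and $V=q$ otherwise. Then $\Gamma=1-(x+y)/2\in(0,1)$. The score $s$ puts the points at $p$ lowest, and the score $s'=c$ puts those at $q$ lowest. Thus
\[
(L_s,L_{s'})=
\begin{cases}
\Gamma\cdot(x,\,y)&\text{if }\Gamma\le1/2,\\
(1-\Gamma)\cdot(1-y,\,1-x)&\text{if }\Gamma>1/2.
\end{cases}
\]
For the band, $\Err(s)/\Err(s')=L_s/L_{s'}\ge\Lambda(x,y)$.
\end{proof}

\begin{remark}
The price is $1$ if and only if $c(p)>c(q)$ always implies $s(p)>s(q)$. In our framework this explains why a score should measure confidence, a question raised by \citet{maaz2023}. The ``if'' direction is essentially Chow's rule.
\end{remark}

\begin{remark}
The atoms in the lower bound are a convenience. Suppose that $s$ and $c$ are continuous with level sets of Lebesgue measure zero, and that $s(p)<s(q)$. Spreading each atom over a small neighborhood then removes all ties and gives the same ratio in the limit. For the six standard scores, a tie $s(p)=s(q)$ with $p\ne q$ becomes strict on moving $p$ slightly toward $u$.
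\end{remark}

For later use, note that for $x>y$,
\begin{equation}\label{bounds}
\Lambda\le\frac1{\max\{1-x,y\}},\qquad
\Lambda^2\le\frac{x(1-y)}{y(1-x)},\qquad
\Lambda\le\frac{1+(x-y)}{1-(x-y)}.
\end{equation}
The first bound is immediate. The others hold because the smaller of two fractions is at most their geometric mean and at most their mediant. The second is an equality when $x+y=1$. Since $c_T\ge1/k$, the first shows that $\rtemp(s)\le k$ for every score.

\subsection{The Case of a Calibrated Classifier}

By Theorem~\ref{formula}, the $L^\infty$ norm has $\rcal=1$. We now find how far the other standard scores can fall behind it. We begin with an obstruction for a whole family of distances.

\begin{lemma}\label{symmetric}
Let $d$ be a symmetric function on pairs of probability vectors, with $d(Kp,Kq)\le d(p,q)$ for every stochastic $k\times k$ matrix $K$. Then $s=d(\cdot,u)$ has $\rcal(s)\ge\sqrt k-2$.
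\end{lemma}

\begin{proof}
We may assume $k>9$. Put $j=\lceil\sqrt k\,\rceil$. Let $K$ send each of the first $j$ classes to a uniformly random class, and every other class to class $1$. Then $Ku_j=u$, and $p=Ku$ equals $(1-j/k)u_1+(j/k)u$. Therefore
\[
s(p)=d(Ku,Ku_j)\le d(u,u_j)=s(u_j).
\]
Here $x=\|p\|_\infty\ge1-j/k$ and $y=\|u_j\|_\infty=1/j$. Hence
\[
\frac xy\ge\sqrt k\Bigl(1-\frac2{\sqrt k}\Bigr),\qquad
\frac{1-y}{1-x}\ge\frac kj\Bigl(1-\frac1j\Bigr)\ge(\sqrt k-1)\Bigl(1-\frac1{\sqrt k}\Bigr).
\]
Both are at least $\sqrt k-2$.
\end{proof}

\begin{theorem}\label{calibrated}
As $k\to\infty$, the price $\rcal$ behaves as follows.
\begin{enumerate}
\item For the $L^2$ norm and the $L^2$ distance to $u$, it tends to $1+1/\sqrt3$ and never exceeds this value.
\item For negative entropy, it is $(1+o(1))\log k/\log\log k$.
\item For the $L^1$ and Jensen--Shannon\footnote{We use the usual divergence $H(\frac{p+q}2)-\frac12H(p)-\frac12H(q)$, where $H$ is entropy. Its square root induces the same ordering.} distances to $u$, it is $\sqrt k+O(1)$.
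\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bounds, let $s(p)\le s(q)$ and $x=\|p\|_\infty>y=\|q\|_\infty$. Put $\varepsilon=\max\{1-x,y\}$, so that $\Lambda=\Lambda(x,y)\le1/\varepsilon$.
\begin{enumerate}
\item The two scores induce the same ordering, since $\|p-u\|_2^2=\|p\|_2^2-1/k$ \citep{maaz2023}. Put $C=1+1/\sqrt3$. We have $x\le\|q\|_2\le\sqrt y$. If $y\le1/3$, then $\Lambda\le(1-y)/(1-\sqrt y)=1+\sqrt y\le C$. If $y\ge1/2$, then $\Lambda\le x/y\le\sqrt2<C$.

For $1/3\le y\le1/2$, the vector $(y,y,1-2y,0,\dots,0)$ majorizes $q$, so $x\le N(y)=\sqrt{2y^2+(1-2y)^2}$. On $[2/5,1/2]$ this gives $x/y\le\sqrt{2+(1/y-2)^2}\le3/2<C$. On $[1/3,2/5]$, the function $C(1-N(y))-(1-y)$ is concave. Its values at the endpoints are $0$ and $(2C-3)/5>0$, so $1-y\le C(1-x)$.

Conversely, fix $x\in(1/3,1/\sqrt3)$. Let $p$ have first coordinate $x$ and all other coordinates equal. For large $k$ we have $\|p\|_2<\|u_3\|_2$. Finally, $\Lambda(x,1/3)\to C$ as $x\uparrow1/\sqrt3$.

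\item Put $\lambda=\log\log k/\log k$. By Fano's inequality,
\[
\log2+\varepsilon\log k\ge H(p)\ge H(q)\ge\log(1/y)\ge\log(1/\varepsilon).
\]
So either $\varepsilon\ge\lambda$, or $\varepsilon\ge(\log(1/\lambda)-\log2)/\log k=(1-o(1))\lambda$.

Conversely, let $j=\lfloor1/\lambda\rfloor$ and $p=(1-1/j)u_1+u/j$. By concavity, for large $k$, we have $H(p)\ge(\log k)/j\ge\log\log k\ge H(u_j)$. The price is therefore at least $\Lambda(1-1/j,1/j)=j-1$.

\item Both distances are symmetric and satisfy the data processing inequality, so Lemma~\ref{symmetric} gives the lower bound. Both scores are strictly decreasing functions of an overlap $\Omega(p)=\sum_iG(p_i,1/k)$, where respectively
\[
G(a,b)=\min\{a,b\},\qquad G(a,b)=a\log\frac{a+b}a+b\log\frac{a+b}b.
\]
Each $G$ is nonnegative, symmetric, nondecreasing, concave and homogeneous of degree one, and hence superadditive. With $g(t)=G(t,1)$ and $z=1/\varepsilon\le k$,
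\begin{align*}
\Omega(p)&\le G(x,1/k)+G(1-x,1-1/k)\le g(1/k)+g(1/z),\\
\Omega(q)&=\sum_{q_i>0}q_i\,g\Bigl(\frac1{kq_i}\Bigr)\ge g(z/k).
\end{align*}
As $\Omega(p)\ge\Omega(q)$, we get $g(z/k)-g(1/z)\le g(1/k)$.

For $L^1$ this says $z^2-z\le k$, so $z\le\sqrt k+1$. For Jensen--Shannon, $g'(t)=\log(1+1/t)$ and $g(1/k)=(1+o(1))(\log k)/k$. If $z\ge\sqrt k+3$, then
\[
g(z/k)-g(1/z)\ge g\Bigl(\frac1{\sqrt k}+\frac3k\Bigr)-g\Bigl(\frac1{\sqrt k}\Bigr)=\Bigl(\frac32+o(1)\Bigr)\frac{\log k}k,
\]
which is impossible for large $k$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The Case of an Unknown Temperature}

So far the results support the choice of the $L^\infty$ norm. They depend, however, on the logits having the right scale. We next show what happens to the known scores when they do not.

\begin{theorem}\label{known}
Let $k\ge3$.
\begin{enumerate}
\item If $s$ is continuous and $u$ is its only minimizer, then $\rtemp(s)\ge k-1$. This covers all six standard scores.
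\item For every $T\ge1$, the $L^\infty$ norm has $\rho(\|\cdot\|_\infty,c_T)=(k-1)^{(1-1/T)/2}$.
\item For every $T>0$, the logit margin $s(p)=\log(p_{(1)}/p_{(2)})$ has $\rho(s,c_T)=\sqrt{k-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\beta=1/T$. For a pair with $c_T(p)>c_T(q)$, \eqref{bounds} gives $\Lambda^2\le o_T(q)/o_T(p)$, with equality if $o_T(p)o_T(q)=1$.
\begin{enumerate}
\item Choose $p$ with a unique largest coordinate, so close to $u$ that $s(p)<s(u_{k-1})$. As $T\to0$ we have $c_T(p)\to1$, while $c_T(u_{k-1})=1/(k-1)$. So $\Lambda\to k-1$.
\item If $\|p\|_\infty\le\|q\|_\infty$, then $o_1(q)\le o_1(p)$. The map $t\mapsto t^\beta$ is concave and subadditive, so
\[
o_T(q)\le(k-1)^{1-\beta}o_1(q)^\beta\le(k-1)^{1-\beta}o_1(p)^\beta\le(k-1)^{1-\beta}o_T(p).
\]
The resulting bound is attained by $p\propto(1,a,0,\dots,0)$ and $q\propto(1,\frac a{k-1},\dots,\frac a{k-1})$, with $a^\beta=(k-1)^{-(1-\beta)/2}$.
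\item If $s(p)\le s(q)$, then $o_T(q)\le(k-1)(q_{(2)}/q_{(1)})^\beta\le(k-1)o_T(p)$. The bound is attained by $p\propto(1,a,0,\dots,0)$ and $q\propto(1,a,\dots,a)$, with $a^\beta=(k-1)^{-1/2}$.\qedhere
\end{enumerate}
\end{proof}

Part 3 shows that an ordering can be unaffected by temperature and still have a large price. The price formula suggests what else is needed. We have $\Lambda(x,y)\le2$ whenever $x$ and $y$ lie on the same side of $1/2$. So a good score should record the temperature at which $c_T(p)$ crosses a level near $1/2$. To reach the exact optimum we move the level slightly.

\begin{definition}[Crossing temperature]
Let $k\ge3$, $\omega=1-2/k$ and $\theta=1/(1+\omega)=k/(2k-2)$. Set $s^\star(p)=0$ if $p_{(1)}=p_{(2)}$, and $s^\star(p)=\infty$ if $p$ is a vertex. Otherwise, $s^\star(p)$ is the unique $T>0$ with $c_T(p)=\theta$.
\end{definition}

In the last case $o_T(p)$ increases strictly and continuously with $T$, from $0$ to a limit of at least $1$, so the root exists and is unique. In all three cases,
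\begin{equation}\label{cross}
s^\star(p)\ge T\iff o_T(p)\le\omega\iff c_T(p)\ge\theta\qquad(T>0).
\end{equation}
Tempering $p$ at $T$ divides $s^\star(p)$ by $T$, so the ordering does not depend on the scale of the logits. Defining an index as the root of an exponential equation is a familiar device; the riskiness index of \citet{aumann2008} is one example.

We can now state our main result.

\begin{theorem}\label{main}
For every $k\ge2$,
\[
\min_s\ \rtemp(s)=2-\frac2k,
\]
where the minimum is over all scores. It is attained by $s^\star$ for $k\ge3$, and by the $L^\infty$ norm for $k=2$.
\end{theorem}

\begin{proof}
For $k=2$, each $c_T$ is a strictly increasing function of the $L^\infty$ norm, so the price is $1$. Let $k\ge3$ and $C=2-2/k=1+\omega$. Note that $C\le k/2$, because $(k-2)^2\ge0$.

\emph{Lower bound.} Let $p$ have first coordinate $1-1/k$ and all other coordinates equal. Then $c_1(p)=1-1/k$, and $c_T(p)\to1/k$ as $T\to\infty$. On the other hand, $c_T(u_2)=1/2$ for all $T$. If $s(p)\le s(u_2)$, then taking $T=1$ in Theorem~\ref{formula} gives
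\[
\rtemp(s)\ge\Lambda(1-1/k,\,1/2)=\min\{C,k/2\}=C.
\]
Otherwise $s(u_2)<s(p)$, and letting $T\to\infty$ gives
\[
\rtemp(s)\ge\Lambda(1/2,\,1/k)=\min\{k/2,C\}=C.
\]

\emph{Upper bound.} By Theorem~\ref{formula}, we must show that $\Lambda(c_T(p),c_T(q))>C$ implies $s^\star(p)>s^\star(q)$. After tempering both vectors, we may assume $T=1$. Write $a=o_1(p)$, $b=o_1(q)$, $x=1/(1+a)$ and $y=1/(1+b)$.

From $x/y>C$ we get $1+b>C$, that is, $b>\omega$. So $s^\star(q)<1$ by \eqref{cross}. If $a\le\omega$, then $s^\star(p)\ge1$ and we are done.

Assume $a>\omega$, and put $B=b/(k-1)\in(0,1]$. The inequality $(1-y)/(1-x)>C$ reads $1+1/a>C(1+1/b)$. By the weighted AM--GM inequality,
\[
\frac1a>\Bigl(1-\frac2k\Bigr)+\frac2k\cdot\frac1B\ge B^{-2/k}.
\]
Thus $\omega<a<B^{2/k}\le1$. In particular $p$ has a unique largest coordinate, and $\tau=s^\star(p)$ lies in $(0,1)$. Put $\beta=1/\tau>1$. Since $t\mapsto t^\beta$ is superadditive,
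\[
\omega=o_\tau(p)\le a^\beta<B^{2\beta/k}.
\]
Since it is also convex,
\[
o_\tau(q)\ge(k-1)B^\beta>(k-1)\,\omega^{k/2}\ge\omega.
\]
The last step is equivalent to $\bigl(1+\frac2{k-2}\bigr)^{(k-2)/2}\le k-1$. For $k=3$ this is $\sqrt3\le2$, and for $k\ge4$ the left side is below $e<3$. By \eqref{cross}, $s^\star(q)<\tau=s^\star(p)$.
\end{proof}

\begin{remark}
The lower bound survives several natural restrictions.
\begin{itemize}
\item It uses only $T\ge1$, so it holds even if the classifier is known not to be underconfident.
\item In both of its cases $V$ is uniform on $\{p,u_2\}$. So it also holds for a score chosen as a function of the unlabeled source distribution of $V$.
\item It does not need an unfavorable rule for ties. Suppose $s(p)=s(u_2)$ and $U$ is independent of $V$, so that $L_s=\Gamma(1-\Gamma)$. Give $u_2$ mass $\pi$ and let $T\to0$. Then $\Gamma\to\pi/2$ and $L_{c_T}\to\pi/4$, so the ratio tends to $2-\pi$, and $\pi$ can be arbitrarily small.
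\item Any two fixed candidate temperatures $T_1<T_2$ already force a price of $2-o(1)$. Take $T_0\in(T_1,T_2)$ and $p\propto(1,\gamma,\dots,\gamma)$ with $\gamma=(k-1)^{-T_0}$. Then $o_T(p)=(k-1)^{1-T_0/T}$, so $c_{T_1}(p)\to1$ and $c_{T_2}(p)\to0$ as $k\to\infty$. Now compare $p$ with $u_2$ as before.
\end{itemize}
\end{remark}

\subsection{The Case of Approximate Calibration}

If a source is exactly calibrated at one temperature, one can learn that temperature from labeled data and then use the $L^\infty$ norm. \citet{garg2022} apply temperature scaling before ATC in their experiments. The next theorem compares this procedure with $s^\star$ when the model is slightly wrong.

\begin{theorem}\label{robust}
Let $k\ge3$ and $0\le\eta<1/4$.
\begin{enumerate}
\item Suppose $|c(v)-\int c_T(v)\,d\mu(T)|\le\eta$ for all $v$, where $\mu$ is any probability distribution on temperatures. Then $\rho(s^\star,c)\le(3+4\eta)/(1-4\eta)$.
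\item Let $\eta>0$ and $C<k-1$. There is a labeled source with $|c-c_1|\le\eta$ everywhere, on which the temperature $\widehat T$ minimizing the expected log loss gives $\Err(c_{\widehat T})>C\Err(c_1)$ for every band.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Let $s^\star(p)\le s^\star(q)$ and fix $T$. If $c_T(p)\ge\theta$, then $c_T(q)\ge\theta>1/2$ by \eqref{cross}. Otherwise $c_T(p)-c_T(q)<\theta-1/k\le1/2$. In both cases $c_T(p)-c_T(q)\le1/2$. Integrating gives $c(p)-c(q)\le1/2+2\eta$. Now apply Theorem~\ref{formula} and the third bound in \eqref{bounds}.

\item For $\gamma,\varepsilon\in(0,1)$ and $M>0$, let $V$ take the values
\[
p\propto(1,\gamma,\dots,\gamma),\quad q\propto(1,\dots,1,\gamma^k),\quad v\propto(1,e^{-M},\dots,e^{-M})
\]
with probabilities $(1-\varepsilon)/2$, $(1-\varepsilon)/2$ and $\varepsilon$. Draw the label from $p$, $q$ and $(1-\eta)v+\eta u$ respectively, and let $U$ be independent. Then we may take $c=c_1$ except at $v$, where they differ by at most $\eta$. Put $x=c_1(p)$ and $y=c_1(q)$. Fix $\gamma$ so small that $x+y>1$ and $x/y>\max\{C,1\}$.

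The expected log loss $\ell(\beta)$ is convex in $\beta=1/T$, and $\ell(0)=\log k$. Writing $Y$ for the label,
\[
\ell'(0)=\E\Bigl[\frac1k\sum_i\log V_i-\log V_Y\Bigr]<0,
\]
because larger coordinates are likelier labels. At $v$, the label differs from $1$ with probability at least $\eta/2$, and the loss is then at least $\beta M$. So $\ell(\beta)\ge\varepsilon\eta\beta M/2$, and the minimizer satisfies $0<\widehat\beta\le2\log k/(\varepsilon\eta M)$.

The function $o_{1/\beta}(p)-o_{1/\beta}(q)=(k-1)\gamma^\beta-(k-2)-\gamma^{k\beta}$ vanishes at $\beta=0$, where its derivative is $\log(1/\gamma)>0$. Hence, for each $\varepsilon$, a large enough $M$ gives $c_{\widehat T}(p)<c_{\widehat T}(q)$. Let $\varepsilon\to0$ with such a choice of $M$. Then $\Gamma\to\Gamma_0=1-(x+y)/2\in(0,1/2)$, while $L_{c_{\widehat T}}\to\Gamma_0x$ and $L_{c_1}\to\Gamma_0y$. Lemma~\ref{ball} completes the proof.\qedhere
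\end{enumerate}
\end{proof}

\section{Examples}

The ratios above correspond to large absolute errors at the class counts used by \citet{maaz2023}. Take the band with $\delta=1$, so that the target density is at most twice the source density. On the two-point source of Theorem~\ref{formula} with $x+y=1$, the wrong ordering has error $x$ and the right one has error $y$.

For $k=20$, as in their TweetEval task, let $p=(4/5,1/95,\dots,1/95)$ and $q=u_5$. Both are at $L^1$ distance $3/2$ from $u$. Move $p$ slightly toward $u$ and let the source be calibrated. The worst-case error of ATC is then about $80$ percentage points with the $L^1$ distance, and about $20$ with the $L^\infty$ norm.

For $k=77$, as in their Banking77 task, let the source be calibrated at $T=2$. Use the pair from Theorem~\ref{known}(2), again moving $p$ slightly toward $u$. Then $x/y\approx76^{1/4}\approx2.95$, and the error with the $L^\infty$ norm is about $75$ percentage points. Since $o_2(p)<\omega<o_2(q)$, the score $s^\star$ orders this pair correctly, and its error is about $25$ points.

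\section{Discussion and Conclusion}

We asked how much of the binary theorem of \citet{maaz2023} remains true with $k$ classes. The standard scores are no longer equivalent, even up to a constant factor and even for calibrated classifiers. What remains is that one ordering serves all temperatures at once, up to a factor of $2-2/k$. No ordering does better, and the factor equals $1$ exactly in the binary case.

For a practitioner, the $L^\infty$ norm is the right choice when calibration can be trusted. When the scale of the logits is in doubt, $s^\star$ has the best guarantee of any fixed score. It needs no labels or tuning. If $m$ is the logit margin of $p$, then $e^{-m/T}\le o_T(p)\le(k-1)e^{-m/T}$. So $s^\star(p)$ lies between $m/\log((k-1)/\omega)$ and $m/\log(1/\omega)$, and bisection finds it at a cost of $O(k)$ per step.

Our results are worst-case statements about distributions, and they do not conflict with the small differences that \citet{maaz2023} observed on real data. We have not run experiments, and $s^\star$ need not be the best score on a given source. The lower bound of Theorem~\ref{main} also does not cover scores learned from labels. One question we leave open is the least price over all mixtures of temperatures, which Theorems~\ref{main} and~\ref{robust} place between $2-2/k$ and $3$.

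\end{document}
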